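# Family-wise Error Rate Control with Arbitrarily Dependent Pseudo E-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The e-graphical approach of Hartog and Lei (2025) is a closed test whose local tests average e-values. When it is applied to reciprocal p-values, or to running maxima of e-processes, each local test becomes a harmonic mean test. Such tests need a correction of order $\log n$ under arbitrary dependence. We ask how much of this correction survives closure, and show that the answer depends on the graph. For e-Holm, the family-wise error rate (FWER) is at most $4.9108\ldots$ times the nominal level, for any number of hypotheses and any dependence, and this constant is sharp. More generally, we find the exact worst case over all graphs whose random walk can restart from the initial budgets in expected time $\tau$. For e-Fallback the correction is, to first order, the Shannon entropy of the budgets. Over acyclic graphs with $d$ layers it is exactly $d$. A related argument shows that Hommel's procedure needs only the sharp correction $\mathrm e=2.718\ldots$, in place of the usual harmonic number.

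## 1 Introduction and Preliminaries

### 1.1 The e-graphical approach

Consider hypotheses $H_1,\dots,H_n$, and let $\mathcal H_0\subset[n]$ index the true ones. The FWER is the probability of rejecting some $H_i$ with $i\in\mathcal H_0$.

Following Bretz et al. (2009), a *graph* $\mathcal G=(a,Q)$ consists of a probability vector $a$ of budgets and a substochastic matrix $Q=(q_{jk})$. Loops are allowed. Let $Z_0,Z_1,\dots$ be the random walk with initial law $a$ and transition matrix $Q$, killed with the leftover probability. For $I\subset[n]$, let $w_j(I)$ be the probability that the walk enters $I$ and does so first at $j$.

Given scores $\tilde e_j\ge0$ and a level $\alpha\in(0,1)$, write $x_j=\alpha\tilde e_j$. The e-graphical approach rejects the intersection hypothesis $H_R$ when

$$\sum_{j\in I}w_j(I)\,x_j\ge1\quad\text{for every }I\supset R. \tag{1.1}$$

It rejects $H_i$ when this holds for $R=\{i\}$. If the scores are e-values, the FWER is at most $\alpha$.

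The choice $q_{jk}=a_k$ gives weighted e-Holm, with $w_j(I)=a_j/\sum_{k\in I}a_k$. With equal budgets this is e-Holm (Vovk and Wang, 2021). The chain $q_{j,j+1}=1$ gives e-Fallback.

### 1.2 Pseudo e-values

Hartog and Lei also apply (1.1) to *pseudo e-values*, which satisfy only

$$\mathbb P(\tilde e_j\ge t)\le 1/t\qquad(t>0,\ j\in\mathcal H_0). \tag{1.2}$$

Reciprocal p-values have this property. By Ville's inequality, so do the maxima of e-processes. They call the resulting version of e-Holm *em-Holm*, and we use the same prefix for other graphs. For independent scores they bound the FWER by the size of the local test of $\mathcal H_0$. This bound is $\alpha+o(\alpha)$ for fixed $n$, but it tends to $1$ as $|\mathcal H_0|$ grows.

With $\tilde e_j=1/p_j$, the local tests are weighted harmonic mean tests, whose use in closed testing was proposed by Wilson (2019). Define

$$c_n=\inf_{z>0}\,(1+n/z)\log(1+z),$$

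so that $c_1=1$. Vovk and Wang (2020) proved that, for $n\ge3$, the worst-case size of the unweighted harmonic mean test of $n$ arbitrarily dependent p-values is $\min\{1,c_n\alpha\}$, and that $c_n\sim\log n$. The correction diverges even under independence (Chen et al., 2024). Closed tests for arbitrary dependence therefore build it into each local test (Tian et al., 2023).

The situation is similar for the closure of Simes' test, which is Hommel's (1988) procedure. Its robust version (Goeman et al., 2019) uses the sharp local correction $h_n=\sum_{k\le n}1/k$ of Hommel (1983).

In the sequential setting, Tavyrikov et al. (2025) showed that averaging running maxima inflates the error. For e-processes in a common filtration, Tavyrikov et al. (2026) reduced the Simes correction to order $\log\log n$. The harmonic mean correction remains of order $\log n$ there.

### 1.3 Our contribution: the correction that survives closure

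These approaches calibrate the local tests. However, Hartog and Lei point out that their local tests are not consonant: an intersection can be rejected while none of its members is. They treat this as an obstacle to computation. It also means that some errors of the local tests never become family-wise errors. We ask how many do.

Let $W(\mathcal G,\alpha)$ be the supremum of the FWER of (1.1) over all $\mathcal H_0$ and all joint laws satisfying (1.2). The *correction* for a class of procedures is the smallest $C$ such that all of them have FWER at most $C\alpha$ for every $\alpha$. We obtain the following corrections.

| Procedures | Correction | Result |
|---|---|---|
| em-Holm, all $n$ | $4.9108\ldots$ | Theorem 3.1 |
| Graphs with restart time at most $\tau$ | $\kappa(\tau)$, given in (2.1) | Theorem 2.4 |
| em-Fallback with budgets $a$ | entropy of $a$, to first order | Theorem 4.1 |
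| Cyclic em-Fallback, equal budgets | $c_n$ | Proposition 4.2 |
| Acyclic graphs with $d$ layers | $d$ | Proposition 4.2 |
| Hommel's procedure, all $n$ | $\mathrm e$ | Theorem 3.3 |

For comparison, $c_n\approx17.6$ and $h_n\approx14.4$ at $n=10^6$. The first and fourth rows use the same test of the global null. Closure reduces its logarithmic penalty to a constant in one case and leaves it intact in the other.

The closest precedent we know is Romano and Shaikh (2006), who make Hochberg's step-up procedure valid under arbitrary dependence with a correction of about $2.13$. Hommel's procedure and em-Holm reject more than Hochberg's, and their analysis of step-up rules does not cover them.

## 2 Theory of closed testing with pseudo e-values

### 2.1 Certificates of rejection

We first replace the exponentially many inequalities in (1.1) by a single object. A *certificate* for a nonempty set $R$ is a vector $v\in[0,\infty)^n$ such that

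1. $v\le x$ and $\langle a,v\rangle\ge1$;
2. $v_j\le(Qv)_j$ for all $j\notin R$;
3. $v_j=0$ whenever $R$ cannot be reached from $j$.

**Lemma 2.1.** *Suppose $x$ is finite on $R$. Then (1.1) holds if and only if $R$ has a certificate. Every certificate satisfies $\langle a,v\rangle\le\sum_{j\in I}w_j(I)v_j$ for all $I\supset R$.*

This is a form of the classical duality for optimal stopping (Dynkin, 1963). On an acyclic graph, the recursion in its proof is the dynamic program of Hartog and Lei.

Our lower bounds for arbitrary dependence use the next observation.

**Lemma 2.2.** *Let $\nu$ be a finite measure on vectors $x$ at which some $H_i$ is rejected, with total mass $|\nu|$. If $\nu(x_j\ge t)\le1/t$ for all $j$ and $t>0$, then the worst-case FWER is at least $\min\{1,|\nu|\alpha\}$.*

### 2.2 Graphs with bounded restart time

**Definition 2.3.** A graph has *restart time at most $\tau$* if, for every starting vertex $j$, there is a possibly randomized stopping time $T$ with $\mathbb E_jT\le\tau$ and $\mathbb P_j(Z_T=k)\le a_k$ for all $k\in[n]$.

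This adapts the stopping-rule mixing times of Lovász and Winkler (1998). Weighted e-Holm has restart time at most $1$. More generally, the condition holds whenever $q_{jk}\ge a_k/\tau$ for all $j,k$. Such a graph returns a fraction $1/\tau$ of any released budget to the initial allocation and routes the rest freely.

For $\tau\ge1$, define

$$\kappa(\tau)=(1+y)\Big(1+\frac{\tau}{y}\Big),\quad\text{where }y>0\text{ solves }\ y=\log(1+y)+\tau\log\Big(1+\frac y\tau\Big). \tag{2.1}$$

The solution exists and is unique, because the right side is strictly concave, vanishes at $0$ with slope $2$, and is $o(y)$ at infinity. For example, $\kappa(1)=4.9108\ldots$ and $\kappa(2)\approx7.13$. As $\tau\to\infty$, $\kappa(\tau)/\tau\to1$ (Lemma A.1).

**Theorem 2.4.** *For every $\tau\ge1$ and $\alpha\in(0,1)$,*

$$\sup_{\mathcal G}W(\mathcal G,\alpha)=\min\{1,\kappa(\tau)\alpha\},$$

*where the supremum is over graphs of any size with restart time at most $\tau$.*

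The logarithm in $c_n$ arises because scores at every scale between $1$ and $n$ can contribute to an average. To reject an individual hypothesis, only the two ends of this range matter. We show that a false rejection forces

$$\sum_{j\in\mathcal H_0}w_j(\mathcal H_0)\min\{x_j,1\}\;+\;\max_{i\in\mathcal H_0}g_ix_i\;\ge\;1$$

for deterministic $g_i\ge0$ with $\sum_ig_i\le\tau$. The first term is controlled by convexity and the second by a union bound. Neither bound involves $n$.

### 2.3 Rejecting groups of hypotheses

Theorem 2.4 concerns individual hypotheses. It cannot extend to all intersections, since these include the global null. The next result interpolates between the two.

**Theorem 2.5.** *Suppose the restart time is at most $\tau$, where $\tau\ge1$. The probability of rejecting $H_R$ for some $R\subset\mathcal H_0$ with $1\le|R|\le k$ is at most $\kappa(\tau c_k)\alpha$.*

For em-Holm this factor is asymptotic to $\log k$, whatever $n$ is. For $n\ge k\ge3$, no factor below $c_k$ is possible: take $k$ true nulls and give the other hypotheses infinite scores. The logarithmic penalty is therefore governed by the size of the groups one reports, and not by the number of hypotheses tested.

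## 3 E-Holm

### 3.1 A sharp dimension-free correction

Hartog and Lei show that e-Holm rejects $H_i$ exactly when

$$x_i\ge1+\sum_j(1-x_j)_+. \tag{3.1}$$

This procedure is itself extremal in Theorem 2.4.

**Theorem 3.1.** *Under (1.2) and arbitrary dependence, em-Holm with any budgets has FWER at most $\kappa(1)\alpha$. With equal budgets, its worst-case FWER converges to $\min\{1,\kappa(1)\alpha\}$ as $n\to\infty$.*

In particular, rule (3.1) with $x_j=\alpha/(4.911\,p_j)$ controls the FWER at level $\alpha$ for any valid p-values. It takes $O(n)$ time.

### 3.2 Comparing em-Holm with p-value procedures

Simes' test rejects a set of $m$ p-values if the $j$th smallest is at most $j\alpha/m$ for some $j$. Hommel's procedure rejects $H_i$ if Simes' test rejects every set containing $i$.

Call a procedure *symmetric* if it commutes with relabeling, and *monotone* if lowering p-values never removes a rejection. Let $\mathcal C_\alpha$ be the class of symmetric monotone procedures with FWER at most $\alpha$ under arbitrary dependence. The following proposition adapts the theorem of Vovk et al. (2022) that Simes' function lies below every symmetric merging function.

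**Proposition 3.2.** *At every vector of p-values, the rejection set of Hommel's procedure is the union of the rejection sets of all procedures in $\mathcal C_\alpha$. It is contained in the rejection set of em-Holm.*

Thus em-Holm makes every discovery available to any member of $\mathcal C_\alpha$, at a true level of at most $4.911\alpha$. Holm's procedure would need level $n\alpha$ to do so, as the vector $p_1=\dots=p_n=\alpha$ shows. On the other hand, corrected em-Holm loses a constant factor to Holm's procedure when only one p-value is small.

Hommel's procedure inherits the bound of Theorem 3.1. Separating the smallest p-value from the rest again yields the exact constant.

**Theorem 3.3.** *For every $n$ and under arbitrary dependence, Hommel's procedure has FWER at most $\mathrm e\alpha$. Its worst-case FWER converges to $\min\{1,\mathrm e\alpha\}$ as $n\to\infty$.*

By Proposition 3.2, $\mathrm e$ is the exact price of choosing a member of $\mathcal C_\alpha$ after seeing the data.

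## 4 E-Fallback and general DAGs

A chain behaves differently from the complete graph, because intermediate scales do help an individual rejection. Suppose $v$ is nondecreasing on $\{1,\dots,i\}$ and zero afterwards. Then $v$ is a certificate for $\{i\}$ as soon as $v\le x$ and $\langle a,v\rangle\ge1$.

Write $\operatorname{Ent}(a)=\sum_ja_j\log(1/a_j)$.

**Theorem 4.1.** *For em-Fallback with any budgets $a$, and any $\delta\in(0,1)$,*

$$\min\Big\{1,\ (1-\delta)\Big(\operatorname{Ent}(a)-1-\log\frac1\delta\Big)\alpha\Big\}\le W(\mathcal G,\alpha)\le\frac{\operatorname{Ent}(a)+\log(1/\delta)}{1-\delta}\,\alpha.$$

Taking $\delta=1/(2+\operatorname{Ent}(a))$ shows that the correction is $\operatorname{Ent}(a)+O(\log(2+\operatorname{Ent}(a)))$. It is asymptotic to $\log n$ for equal budgets, and bounded for $a_j\propto j^{-2}$. The upper bound is the argument of Stein and Weiss (1969) for adding weak-type estimates. The new part is the lower bound, which says that closure along a chain saves nothing to first order.

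**Proposition 4.2.**

*(a) For the directed cycle on $n\ge3$ vertices with equal budgets, $W(\mathcal G,\alpha)=\min\{1,c_n\alpha\}$. No graph on $n$ vertices has a larger value.*

*(b) Over directed acyclic graphs (DAGs) whose paths have at most $d$ vertices, the supremum of $W(\mathcal G,\alpha)$ is $\min\{1,d\alpha\}$.*

## 5 Running maxima of e-processes

Rejections can only increase when scores increase. When the scores are running maxima, all our upper bounds therefore control the probability of ever making a false rejection. Each e-process needs to be valid only in its own filtration.

In that model the corrections remain sharp. If $U$ is uniform and $\rho>1$, then $\rho^t\mathbf 1\{U\le\rho^{-t}\}$, $t=0,1,\dots$, is a test martingale with maximum at least $1/(\rho U)$. Letting $\rho\downarrow1$ recovers any joint law of uniform p-values (see Tavyrikov et al., 2026, Proposition 3.2).

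A common filtration restricts the joint law, but the contrast between the two procedures persists. Let $K_1=3.146\ldots$ be the root of $K=2+\log K$ that exceeds $1$.

**Proposition 5.1.** *For each of the following statements, there are test martingales in a common filtration whose maxima satisfy it.*

*(a) For any $K<K_1$ and all large $n$, em-Holm has FWER at least $\min\{1,K\alpha\}$.*

*(b) For $n=2^L$ and equal budgets, em-Fallback has FWER at least $\frac12\min\{1,(1+L/4)\alpha\}$.*

## 6 Conclusion and discussion

Calibrating each local test is the standard route to FWER control. Without consonance, it can overstate the required correction by an unbounded factor. For pseudo e-values, the transition matrix determines how much protection against dependence closure provides. Returning a fixed fraction of each released budget to the initial allocation makes the correction independent of $n$.

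Two questions remain open. First, in a common filtration we have only shown that the correction for em-Holm lies between $3.146$ and $4.911$. Second, bounded restart time is sufficient for a bounded correction but not necessary, as low-entropy Fallback budgets show. We do not have a two-sided estimate for an arbitrary fixed graph.

## Appendix A: Proofs

Throughout, (1.2) is used in the form $\mathbb P(x_j\ge t)\le\alpha/t$. Functions of the walk are zero once it is killed, and $0\cdot\infty=0$.

### A.1 Proofs of results in Section 2

**Proof of Lemma 2.1.** Let $v$ be a certificate, let $I\supset R$, and let $t_I$ be the hitting time of $I$. Then $v(Z_{t\wedge t_I})$ is a bounded submartingale. On $\{t_I=\infty\}$, the walk almost surely makes only finitely many visits to vertices from which $R$ is reachable, so $v(Z_t)=0$ eventually. Hence $\langle a,v\rangle\le\sum_{j\in I}w_j(I)v_j$, and (1.1) follows from $v\le x$.

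Conversely, suppose (1.1) holds. Start from $v=x\mathbf 1_R$ and repeatedly apply the update $v_j\leftarrow\min\{x_j,(Qv)_j\}$ to all $j\notin R$. The iterates increase and are bounded by $\max_{i\in R}x_i$, so they converge to a fixed point $v\le x$. It satisfies conditions 2 and 3.

Put $I=\{j:v_j=x_j\}\supset R$. Outside $I$ we have $v=Qv$, so $v(Z_{t\wedge t_I})$ is a nonnegative martingale. Therefore $\langle a,v\rangle\ge\sum_{j\in I}w_j(I)x_j\ge1$. ∎

**Proof of Lemma 2.2.** Let $c=\min\{\alpha,1/|\nu|\}$. Give $x$ the law $c\nu$, with the remaining mass at the origin. Then (1.2) holds with $\mathcal H_0=[n]$, and the FWER is at least $c|\nu|$. One can also increase the scores so that every $1/\tilde e_j$ is exactly uniform, which only adds rejections. ∎

**Lemma A.1.** *For $\tau\ge1$, $\kappa(\tau)$ is the largest $K$ such that*

$$\int_0^{1-\ell}\Big(K-\frac\tau s\Big)_+ds\le\log\frac1\ell\quad\text{for all }\ell\in(0,1). \tag{A.1}$$

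*Moreover, $\kappa(\tau)/\tau\to1$ as $\tau\to\infty$.*

*Proof.* Take $K=\kappa(\tau)$, and let $\varphi(\ell)$ be the right side of (A.1) minus the left. At $\ell_0=1/(1+y)$ we have $(1-\ell_0)K=y+\tau$. The integral then equals $y-\tau\log(1+y/\tau)=\log(1+y)$. Thus $\varphi(\ell_0)=0$, and every larger $K$ violates (A.1).

The derivative $\varphi'$ has the sign of the strictly concave function $\psi(\ell)=K-1/\ell-\tau/(1-\ell)$, which vanishes at $\ell_0$. Since $\varphi(1-)=0=\varphi(\ell_0)$, the function $\psi$ cannot be negative throughout $(\ell_0,1)$. So $\ell_0$ is the smaller of its two roots. Hence $\varphi$ decreases to $0$ at $\ell_0$, then increases, and finally decreases to $0$ at $1$. This proves (A.1).

For the limit, rewrite the equation in (2.1) as $y-\tau\log(1+y/\tau)=\log(1+y)$. If $y/\tau$ stayed bounded away from $0$ along a sequence $\tau\to\infty$, the left side would be of order $y\to\infty$, which is impossible. So $y/\tau\to0$ and $y^2/\log(1+y)\sim2\tau$, whence $y\to\infty$. Now use $\kappa(\tau)=\tau+1+y+\tau/y$. ∎

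**Lemma A.2.** *Let $g_i\ge0$ be constants with $\sum_ig_i\le\tau$. Let $S$ be the maximum of $\sum_{i\in R}g_ix_i$ over $R\subset\mathcal H_0$ with $|R|\le k$. Then $\mathbb P(S\ge s)\le\tau c_k\alpha/s$ for all $s>0$.*

*Proof.* We use the truncation behind the bound of Vovk and Wang (2020). For $z>0$, put $f(t)=\min\{1,((z+k)t-1)_+/z\}$. If at most $k$ nonnegative numbers sum to at least $1$, so do their $f$-values: either one value is $1$, or their sum is at least $((z+k)-k)/z$. Hence

$$\mathbb P(S\ge s)\le\sum_{i\in\mathcal H_0}\mathbb Ef(g_ix_i/s)\le\sum_{i}\frac{\alpha g_i}{s}\int_0^\infty\frac{f'(t)}t\,dt\le\frac{\alpha\tau}s\Big(1+\frac kz\Big)\log(1+z).$$

Take the infimum over $z$. ∎

**Proof of Theorem 2.5.** Put $b_j=w_j(\mathcal H_0)$. For the walk started at $j$, let $G_{ji}$ be the expected number of times $t<T$ with $Z_t=i$, where $T$ is as in Definition 2.3. Set $g_i=\sum_{j\in\mathcal H_0}b_jG_{ji}$. These numbers are deterministic and sum to at most $\tau$. Define $S$ as in Lemma A.2, and let

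$$M=\sum_{j\in\mathcal H_0}b_j\min\{x_j,1\}.$$

Let $A$ be the event in the theorem. On $A$, some $R\subset\mathcal H_0$ with $|R|\le k$ has a certificate $v$. Scale it down so that $\langle a,v\rangle=1$. The function $v-Qv$ is nonpositive outside $R$ and at most $x_i$ at $i\in R$. Since $\mathbb E_jT<\infty$, optional stopping gives

$$v_j=\mathbb E_jv(Z_T)+\mathbb E_j\sum_{t<T}(v-Qv)(Z_t)\le1+\sum_{i\in R}G_{ji}x_i.$$

Here the expectations are over the walk, with $x$ fixed. As also $v_j\le x_j$, we obtain $v_j\le\min\{x_j,1\}+\sum_{i\in R}G_{ji}x_i$. Lemma 2.1 with $I=\mathcal H_0$ now yields

$$1\le\sum_{j\in\mathcal H_0}b_jv_j\le M+S\quad\text{on }A.$$

Fix $\ell\in(0,1)$. Since $\sum_jb_j\le1$,

$$\mathbb E(M-\ell)_+\le\sum_{j\in\mathcal H_0}b_j\int_\ell^1\mathbb P(x_j\ge t)\,dt\le\alpha\log\frac1\ell.$$

Write $\mathbb P(A)=K\alpha$. By Lemma A.2,

$$\mathbb E(M-\ell)_+\ge\mathbb E\big[(1-\ell-S)_+\mathbf 1_A\big]=\int_0^{1-\ell}\mathbb P(A\cap\{S<s\})\,ds\ge\alpha\int_0^{1-\ell}\Big(K-\frac{\tau c_k}s\Big)_+ds.$$

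Lemma A.1 gives $K\le\kappa(\tau c_k)$. ∎

**Proof of Theorem 2.4.** The upper bound is Theorem 2.5 with $k=1$. For the lower bound, put $K=\kappa(\tau)$ and fix $\eta>0$.

*Step 1: a coupling.* Let $S$ and $Y$ have the laws of $\min\{1,\tau/r\}$ and $\min\{1,1/r\}$, where $r$ is uniform on $(0,K)$. For $\ell\in[1/K,1)$, (A.1) says exactly that

$$\mathbb E(1-S-\ell)_+\le\mathbb E(Y-\ell)_+.$$

Both sides vanish for $\ell\ge1$. The inequality extends to $\ell<1/K$, because there the right side has slope $-1$ and the left side has slope at least $-1$.

So $1-S$ is below $Y$ in increasing convex order. By Strassen's (1965) theorem, this order is equivalent to the existence of a coupling with $\mathbb E[Y\mid S]\ge1-S$. Given $S$, let $Y_1,\dots,Y_B$ be independent draws from this conditional law of $Y$.

*Step 2: the graph.* Take $B$ blocks, each a copy of the words of length $L$ over $D\ge2$ letters, so that $n=BD^L$. Let $\beta(j)$ be the block of $j$. Let $\Pi$ be the transition matrix that stays in the block, deletes the first letter and appends a uniform letter. For $L=0$, it is the identity. The matrix $\Pi$ is doubly stochastic, and $\Pi^t(j,\cdot)$ is uniform on $D^t$ vertices for $t\le L$.

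With $\theta=1-1/\tau$, set

$$a_j=\frac1n,\qquad q_{jk}=\theta\,\Pi(j,k)+\frac{1-\theta}n.$$

Stopping at the first uniform jump shows that the restart time is at most $\tau$. Choose $L$ with $(1+\eta)(1-\theta^{L+1})\ge1+\eta/2$. When $\tau=1$, take $L=0$.

*Step 3: the scores.* Draw a vertex $i$ uniformly and independently of everything else. Put

$$V_j=(1+\eta)\,\frac{nS}\tau\sum_{t=0}^L\theta^t\,\Pi^t(j,i),\qquad x_j=Y_{\beta(j)}+V_j.$$

Double stochasticity and $S\ge\tau/K$ give

$$\langle a,x\rangle=\frac1B\sum_{\beta}Y_\beta+(1+\eta)(1-\theta^{L+1})S\ \ge\ \frac1B\sum_\beta Y_\beta+S+\frac{\eta\tau}{2K}.$$

By Chebyshev's inequality given $S$, the event $E=\{\langle a,x\rangle\ge1\}$ has probability tending to $1$ as $B\to\infty$.

For $j\ne i$ we have $V_j\le\theta(\Pi V)_j$. On $E$ we also have $Y_{\beta(j)}\le1\le\langle a,x\rangle$. Since $\Pi$ preserves blocks,

$$x_j\le\theta(\Pi x)_j+(1-\theta)\langle a,x\rangle=(Qx)_j\qquad(j\neq i).$$

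Every vertex leads to $i$. So on $E$, the vector $x$ is its own certificate for $\{i\}$, and $H_i$ is rejected.

*Step 4: the marginals.* Fix $j$, and let $t_*$ be the least $t\le L$ with $\Pi^t(j,i)>0$. If there is none, $V_j=0$. We have $\mathbb P(t_*=t)\le D^t/n$, and $t_*$ is independent of $S$. Moreover, $V_j\le C(S/\tau)\,nD^{-t_*}$ with $C=(1+\eta)D/(D-1)$.

Since $S/\tau\le1$ and $\mathbb P(S/\tau\ge u)\le1/(Ku)$,

$$\mathbb P(V_j\ge Cz)\le\sum_{t\le L:\ D^t\le n/z}\frac{D^t}n\,\mathbb P\Big(\frac S\tau\ge\frac{zD^t}n\Big)\le\frac1{Kz}+\frac1{(D-1)z}.$$

The last step uses the tail bound for the largest $t$ and a geometric sum for the others. Choose $D$ so large that $\mathbb P(V_j\ge z)\le(1+\eta)^2/(Kz)$ for all $z>0$.

If $z>1+1/\eta$, then $x_j\ge z$ implies $V_j\ge z-1\ge z/(1+\eta)$. If $z\le1+1/\eta$, then for large $B$,

$$\mathbb P(x_j\ge z)\le\mathbb P(Y\ge z)+\mathbb P(V_j>0)\le\frac1{Kz}+\frac1B\le\frac{1+\eta}{Kz}.$$

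In both cases $\mathbb P(x_j\ge z)\le(1+\eta)^3/(Kz)$.

Apply Lemma 2.2 to $K/(1+\eta)^3$ times the law of $x$ restricted to $E$. Let $B\to\infty$ and then $\eta\to0$. ∎

### A.2 Proofs of results in Section 3

**Proof of Theorem 3.1.** The upper bound is Theorem 2.4 with $\tau=1$. In the construction above with $\tau=1$, we have $L=0$, $n=B$ and $q_{jk}=1/n$. That graph is e-Holm, and the construction applies for every large $n$. ∎

**Proof of Proposition 3.2.** Suppose a member of $\mathcal C_\alpha$ rejects $H_i$ at $p$. Take $I\ni i$ of size $m$, with ordered values $p_{(1)}\le\dots\le p_{(m)}$. Let $s=\min_jmp_{(j)}/j\le1$.

Define random p-values that are zero outside $I$. On $I$, with probability $s$, they are a uniform permutation of $(p_k)_{k\in I}$. Otherwise they all equal $1$ on $I$. If exactly $j\ge1$ of the original values on $I$ are at most $t<1$, each coordinate in $I$ is at most $t$ with probability $sj/m\le t$. So these are valid p-values with $\mathcal H_0=I$. By symmetry and monotonicity the FWER is at least $s$. Hence $s\le\alpha$, and Simes' test rejects $I$.

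Conversely, suppose Hommel's procedure rejects $H_i$ at $p$. For each $m$, Simes' test rejects the set formed by $i$ and the $m-1$ largest other p-values, at some rank $j(m)$. Consider the local test of Rüger (1978) that rejects an $m$-set when its $j(m)$th smallest value is at most $j(m)\alpha/m$. It is valid by Markov's inequality. The closure of these tests lies in $\mathcal C_\alpha$ and rejects $H_i$ at $p$.

Finally, $p_{(j)}\le j\alpha/m$ implies $m^{-1}\sum_{k\in I}1/p_k\ge1/\alpha$. This gives the containment in em-Holm. ∎

**Proof of Theorem 3.3.** Write $z_j=p_j/\alpha$. The function $u(r)=1-r+r\log r$ increases from $0$ to $1$ on $[1,\mathrm e]$, with $u'(r)=\log r$.

*Upper bound.* We use only subsets of $\mathcal H_0$, so we may assume that all $n$ hypotheses are true. Simes' test has size at most $h_n\alpha$ (Hommel, 1983), and $h_8=761/280<\mathrm e$. So assume $n\ge9$.

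If anything is rejected, then so is an index $i$ with the smallest p-value. Let $m$ be the least size at which Simes' test rejects the $m$ largest p-values, say at rank $j$. Then at least $n-m+j$ of the $z_k$ are at most $j/m$.

If $m\ge2$, we also have $z_i\le1/(m-1)$. To see this, take the $m-1$ largest p-values, which are not rejected, and replace the smallest of them by $p_i$. The new set is rejected, and only its first order statistic has changed.

Define a nonincreasing function $g$ by $g(u(r))=\mathrm e/r$, with $g=0$ on $(1,\infty)$. Define a convex function $f$ on $[0,1]$ by $f(s)=1+\mathrm e\,s\log s$ for $s\ge1/\mathrm e$, and $f(s)=0$ otherwise. Direct integration gives

$$\int_0^1g=\frac{\mathrm e}2,\qquad 1+\int_0^1\frac{f(s)}{s^2}\,ds=\frac{\mathrm e}2.$$

Put $s=m/n$, write $j/m=u(r)$, and let $\rho=1/r\in[1/\mathrm e,1]$. Then

$$\frac1n\sum_kg(z_k)\ge g(u(r))\big(1-s(1-u(r))\big)=\mathrm e\,(\rho-s-s\log\rho)\ge1-f(s),$$

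where the minimum over $\rho$ is attained at $\max\{s,1/\mathrm e\}$.

Let $F_0$ equal $1$ on $[0,1/n]$, equal $f(k/n)$ on $(1/k,1/(k-1)]$ for $2\le k\le n$, and vanish beyond $1$. Then $F_0(z_i)\ge f(m/n)$. This includes $m=1$, since $f(1/n)=0$. So the nonincreasing function $F=\min\{1,F_0+g/n\}$ satisfies $\sum_kF(z_k)\ge1$ whenever there is a rejection.

Put $\delta=1/(n-1)$. Since $F_0=1$ on $[0,\delta]$,

$$\frac{\mathrm{FWER}}\alpha\le n\int_0^1F\le\mathrm e+\Delta-\int_0^\delta g,\qquad\Delta=\sum_{k=2}^n\int_{(k-1)/n}^{k/n}\frac{f(k/n)-f(s)}{s^2}\,ds.$$

It remains to show that $\Delta\le\int_0^\delta g$.

Only terms with $k>n/\mathrm e$ contribute to $\Delta$. They have $k\ge4$, and there are at most $n(1-1/\mathrm e)+1\le3n/4$ of them. We have $f'(s)=\mathrm e(1+\log s)_+\le\mathrm e^2s^2/2$ and $\log\frac k{k-1}\ge\frac2{2k-1}$. By convexity, each term is at most

$$f'(k/n)\Big(\frac1{k-1}-\log\frac k{k-1}\Big)\le\frac{\mathrm e^2}{2n^2}\cdot\frac{k^2}{(k-1)(2k-1)}\le\frac{8\mathrm e^2}{21n^2}.$$

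Hence $n\Delta\le2\mathrm e^2/7<2.12$.

Next, $u(r)=\int_0^{\log r}t\,\mathrm e^t\,dt\ge(\log r)^2/2$, so $g(z)\ge\exp(1-\sqrt{2z})$ on $[0,1]$. By Jensen's inequality,

$$n\int_0^\delta g\ge(1+\delta)\exp\Big(1-\tfrac23\sqrt{2\delta}\Big)\ge\tfrac98\,\mathrm e^{2/3}>2.19,$$

because the middle expression decreases in $\delta\in(0,1/8]$. This proves the upper bound.

*Lower bound.* Fix $\eta\in(0,1)$ and $n\ge2\mathrm e/\eta$. Give $r$ Lebesgue measure on $(0,1]\cup[1+\eta,\mathrm e]$. Choose $i$ uniformly and set $z_i=(1-\eta)r/n$. If $r>1$, also choose a uniform set $J$ of $\lfloor(n-1)\log r\rfloor$ other indices, and set $z_j=(1-\eta)u(r)$ on $J$. All remaining $z_j$ are infinite.

Let $I\ni i$ have size $m$. If $m\le n/((1-\eta)r)$, then $z_i\le1/m$ and Simes' test rejects. Otherwise $r>1$. At most $n(1-\log r)+2$ indices lie outside $J$, so

$$\frac{|I\cap J|}m\ge1-(1-\eta)\,r(1-\log r)-\frac{2\mathrm e}n\ge(1-\eta)u(r).$$

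Simes' test then rejects at rank $|I\cap J|$. Thus $H_i$ is always rejected.

The resulting measure has mass $\mathrm e-\eta$. For fixed $j$, the case $j=i$ gives the set $\{z_j\le t\}$ mass at most $\min\{t/(1-\eta),\mathrm e/n\}$. The case $j\in J$ gives it mass at most

$$\int_{1+\eta}^{\mathrm e}\mathbf 1\{(1-\eta)u(r)\le t\}\log r\,dr\le\frac t{1-\eta},$$

and no mass when $t<(1-\eta)u(1+\eta)$. For large $n$ the total is therefore at most $(1+\eta)t/(1-\eta)$, for all $t>0$.

Multiply the measure by $(1-\eta)/(1+\eta)$ and apply Lemma 2.2 with $x_j=1/z_j$. Its proof holds for any monotone procedure. Let $n\to\infty$ and then $\eta\to0$. ∎

### A.3 Proofs of results in Section 4

**Proof of Theorem 4.1.** *Upper bound.* The weights $b_j=w_j(\mathcal H_0)$ are sums of disjoint groups of budgets, so $\sum_jb_j\log(1/b_j)\le\operatorname{Ent}(a)$. A false rejection implies $\sum_jb_jx_j\ge1$, and hence

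$$\sum_{j\in\mathcal H_0}\min\{1-\delta,\ b_j(x_j-\delta)_+\}\ge1-\delta.$$

For $b_j>0$, the $j$th term has mean at most $b_j\int_\delta^{1/b_j}(\alpha/t)\,dt=\alpha b_j\log(1/(\delta b_j))$. Markov's inequality gives the bound.

*Lower bound.* Let $A_j=a_1+\dots+a_j$, with $A_0=0$, and put $a(u)=a_k$ for $u\in[A_{k-1},A_k)$. Consider pairs $(u,s)$ with $0\le u<1$ and $a(u)/\delta\le s\le1-u$, under the measure $(1-\delta)\,du\,ds/s$. To each pair attach

$$J=\{j:u\le A_{j-1}<u+s\},\qquad x=\frac{\mathbf 1_J}{(1-\delta)s}.$$

The set $J$ consists of consecutive indices. If $u\in[A_{k-1},A_k)$, the intervals $[A_{j-1},A_j)$ with $j\in J$ cover $[A_k,u+s)$. So $\sum_{j\in J}a_j\ge s-a(u)\ge(1-\delta)s$, and $x$ is a certificate for $\{\max J\}$.

For fixed $j$ and $s$, the values of $u$ with $j\in J$ have length at most $s$. The image measure $\nu$ therefore satisfies

$$\nu(x_j\ge t)\le(1-\delta)\int_0^{1/((1-\delta)t)}ds=\frac1t.$$

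Its mass is at least

$$(1-\delta)\int_0^1\log\frac{\delta(1-u)}{a(u)}\,du=(1-\delta)\Big(\operatorname{Ent}(a)-1-\log\frac1\delta\Big).$$

Apply Lemma 2.2. ∎

**Proof of Proposition 4.2.** (a) A false rejection requires the local test of $\mathcal H_0$ to reject. Lemma A.2 with $k=n$, $\tau=1$ and $g_i=w_i(\mathcal H_0)$ bounds this probability by $c_n\alpha$, for every graph.

Now take any scores satisfying (1.2) with $\mathcal H_0=[n]$. Place them around the cycle in increasing order, starting at a uniform vertex. Each new marginal is the average of the old ones, so (1.2) still holds. If $n^{-1}\sum_jx_j\ge1$, the rearranged vector is a certificate for the last vertex. Thus $W(\mathcal G,\alpha)$ is at least the worst-case size of the harmonic mean test, which is $\min\{1,c_n\alpha\}$.

(b) Rejecting $H_i$ requires $w_i(\{i\})x_i\ge1$. The sum $\sum_iw_i(\{i\})$ is the expected number of vertices visited, which is at most $d$. A union bound gives FWER at most $d\alpha$.

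For sharpness, take the words of length $0,\dots,d-1$ over $D$ letters. Each nonempty word points, with weight $1$, to the word obtained by deleting its last letter. Spread the budget equally over the longest words.

For a word $i$ of length $r$, let $x$ equal $D^r$ on all words with prefix $i$, and zero elsewhere. This is a certificate for $\{i\}$. Give it mass $(1-1/D)D^{-r}$. The total mass is $(1-1/D)d$. A word has at most one prefix of each length, so

$$\nu(x_j\ge t)\le(1-1/D)\sum_{r:\,D^r\ge t}D^{-r}\le\frac1t.$$

Apply Lemma 2.2 and let $D\to\infty$. ∎

### A.4 Proofs of results in Section 5

**Proof of Proposition 5.1.** We use lottery martingales, a device also used by Tavyrikov et al. (2026). In (a) we may assume $K>1$. In (b) put $K=1+L/4$. Let $c=\max\{\alpha,1/K\}$.

On the scale of $x$, all processes start at $\alpha$. With probability $\alpha/c=\min\{1,K\alpha\}$ they jump together to $c$, and otherwise they drop to $0$. After a jump to $c$, a uniform winner $i$ is revealed gradually. Process $j$ equals $cn$ times the conditional probability that $j=i$. These are martingales in a common filtration. Larger scores only add rejections, so it suffices to check rejection with $c=1/K$.

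(a) Reveal the losers one at a time, in uniformly random order. The maxima are $cn/m$ for $m=1,\dots,n$. The right side of (3.1) is

$$n\int_c^1(1-c/u)\,du+o(n)=n\,(1-c+c\log c)+o(n).$$

Since $K<2+\log K$, this is below the winner's score $cn$ for large $n$.

(b) Index the hypotheses by $0,\dots,2^L-1$, and reveal the binary digits of $i$ from the most significant. The maximum of process $j$ is $x_j=c\,2^t$, where $t$ is the length of the common prefix of $i$ and $j$. This is nondecreasing in $j\le i$.

If $i$ has $N$ digits equal to one, then $n^{-1}\sum_{j\le i}x_j=c(1+N/2)$. So $(x_j\mathbf 1\{j\le i\})_j$ is a certificate for $\{i\}$ whenever $N\ge L/2$. This event has probability at least $1/2$. ∎
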